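# Lifetime of the Inverse-Power Recursive Total Least-Squares Algorithm With Shift-Structured Gaussian Input

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how long the recursive total least-squares (RTLS) algorithm, with one inverse power step per sample, remains accurate on a tapped delay line. The data are stationary and Gaussian, with white noises and a smooth positive input spectrum, and the system has bounded gain. Linear systems are solved exactly, and the covariance estimates are in steady state when the weights start from zero. The filter length $L$ tends to infinity with memory $1/(1-\lambda)\sim\kappa L\log L$. Independence theory predicts a vanishing error for every $\kappa>0$. We prove instead that there is a critical $\kappa$, given by a variational formula. Below it, the error exceeds a positive power of $L$ at almost all instants of any polynomial horizon. Above it, the squared error stays asymptotically equal to an explicit value of order $1/\log L$ for $L^{b_*+o(1)}$ samples, and then bursts to a power of $L$. We find the exponent $b_*$ exactly.

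## I. INTRODUCTION

Total least-squares (TLS) identifies a linear system from noisy input and output data through the minor eigenvector of an augmented covariance matrix [2]. Recursive versions track this eigenvector by line searches or inverse iteration [1], [3], [4]. Their cost is linear in the filter length $L$ when the input vectors have shift structure. A user then needs to know which forgetting factors keep the recursion stable, and what error to expect.

Arablouei, Doğançay, and Werner [1] address both questions for the inverse-power recursion. Their stability condition [1, (46)] holds whenever $(1-\lambda)L\to0$, and their mean-square deviation [1, (49)] is of order $(1-\lambda)L$. However, their analysis treats successive input vectors as uncorrelated, which excludes shift structure. It also replaces the sample covariances by their means. Classical consistency and accuracy results [5], [6] keep $L$ fixed.

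Shift structure is known to affect extreme eigenvalues. The norm of a random Toeplitz matrix carries an extra logarithmic factor [8], whose constant was found by Sen and Virág [9] and, in the rectangular case, by Onatski [10]. Onatski and Kargin [11] showed that the smallest normalized singular value tends to zero at any fixed aspect ratio. Sample sizes of order $L\log L$ appear in sufficient conditions for ordinary least-squares [12]. These results concern a single matrix and do not determine the behavior of a recursion driven by a sequence of them.

In this paper, we find the stability threshold, the steady-state error, and the lifetime exponent of the inverse-power recursion for Gaussian shift-structured data and memory of order $L\log L$. To our knowledge, neither the threshold nor the exponent was known, even for the exact TLS solution. The failure is a subspace swap in the sense of [7]: the input fades by chance in a band of width about $1/L$, and a spurious eigenvalue falls below the noise level.

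A spurious eigenvalue does not by itself force the recursion to fail. The iterate depends on the same data and might remain orthogonal to the unstable direction, and no spectral gap is available. We exclude this possibility by continuing the matrix product analytically in one output sample, up to the point where that sample is infinite. There the product no longer depends on the outputs.

This use of subharmonicity is in the spirit of Herman's method for Lyapunov exponents [15]. We also adapt the IMS localization formula [13] and the large-deviation analysis of Gaussian quadratic forms [14]. Testing many separated frequencies is an idea used in [9], [11].

## II. SIGNAL AND SYSTEM MODEL

For $n\in\mathbb Z$, we observe

$$\tilde x_n=x_n+u_n,\qquad \tilde y_n=\mathbf h^T\mathbf x_n+v_n,$$

where $\mathbf x_n=[x_n,\dots,x_{n-L+1}]^T$. The vectors $\tilde{\mathbf x}_n$ and $\mathbf u_n$ are formed in the same way. We adopt the following assumptions.

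A1: The sequences $x,u,v$ are independent, real, zero-mean, stationary, and Gaussian, with laws that do not depend on $L$. The noises $u$ and $v$ are white with variances $\eta>0$ and $\xi>0$. The spectral density $S$ of $x$ is positive and infinitely differentiable.

A2: The deterministic vector $\mathbf h\in\mathbb R^L$ has a frequency response $H(\theta)=\sum_lh_le^{il\theta}$ that is bounded uniformly in $\theta$ and $L$.

A3: The memory $N=1/(1-\lambda)$ satisfies $N/(L\log L)\to\kappa\in(0,\infty)$ as $L\to\infty$.

Spectral densities are normalized so that their average is the variance. We define

$$\gamma=\xi/\eta,\qquad \beta=L/N,\qquad K=1/\beta,\qquad \omega_k=(1-\lambda)\lambda^k,$$

$$f=S+\eta,\qquad f_{\min}=\min f,\qquad f_0=\min\{f(0),f(\pi)\}.$$

With $\mathbf a_n=[\tilde{\mathbf x}_n^T,\gamma^{-1/2}\tilde y_n]^T$, the augmented covariance matrix is

$$\boldsymbol\Psi_n=\sum_{k\ge0}\omega_k\mathbf a_{n-k}\mathbf a_{n-k}^T=\begin{bmatrix}\boldsymbol\Phi_n&\gamma^{-1/2}\mathbf z_n\\ \gamma^{-1/2}\mathbf z_n^T&\gamma^{-1}\tau_n\end{bmatrix}.$$

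Let $\mu_n$ and $\sigma_n$ be the smallest eigenvalues of $\boldsymbol\Phi_n$ and $\boldsymbol\Psi_n$. Then $\sigma_n\le\mu_n$ and

$$\mu_{n+k}\ge\lambda^k\mu_n\qquad(k\ge0).\tag{1}$$

Put $\mathbf R=E[\mathbf x_n\mathbf x_n^T]$ and $\bar{\boldsymbol\Psi}=E[\boldsymbol\Psi_n]$. The matrix $\bar{\boldsymbol\Psi}$ has bounded norm. It has the eigenvector $\mathbf p=[\mathbf h^T,-\gamma^{1/2}]^T$ with eigenvalue $\eta$, and its other eigenvalues are at least $f_{\min}$.

## III. ALGORITHM DESCRIPTION AND MAIN RESULT

### A. Recursive Total Least-Squares

The RTLS algorithm is

$$\mathbf q_n=\frac{\boldsymbol\Psi_n^{-1}\mathbf q_{n-1}}{\|\boldsymbol\Psi_n^{-1}\mathbf q_{n-1}\|},\qquad \mathbf q_n\propto\begin{bmatrix}\mathbf w_n\\-\gamma^{1/2}\end{bmatrix},\qquad \mathbf w_0=\mathbf 0.\tag{2}$$

This is recursion (11) of [1], started with the covariance estimates in steady state. The exact TLS solution $\mathbf w_n^*$ is obtained in the same way from a unit minor eigenvector $\mathbf q_n^*$ of $\boldsymbol\Psi_n$. A zero last entry counts as an infinite weight vector.

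### B. Rate Functions

For a unit vector $g\in L^2[0,1]$, let $\hat g(\nu)=\int_0^1g(s)e^{-2\pi i\nu s}ds$. For $t\ge0$ and $0<a<1$, define

$$G(t)=\int_0^\infty\log(1+te^{-s})\,ds,\qquad \Lambda_g(t)=\int_{\mathbb R}G\big(t|\hat g(\nu)|^2\big)\,d\nu,$$

$$I_g(a)=\sup_{t\ge0}\{\Lambda_g(t)-at\}.$$

Let $J(a)$ and $J_{\mathbb R}(a)$ be the infima of $I_g(a)$ over complex and real $g$, respectively. For $0<s<f_{\min}$, put

$$\alpha(s)=\kappa J(s/f_{\min}),\qquad \alpha_0(s)=\tfrac12\kappa J_{\mathbb R}(s/f_0).$$

### C. Threshold, Error, and Lifetime

Define

$$b_*=\min\{\alpha(\eta),\,1+\alpha_0(\eta)\},$$

$$\mathcal D_L=\frac{(1-\lambda)L}{4\pi}\int_{-\pi}^{\pi}\frac{(S+\eta)(\xi+\eta|H|^2)}{S^2}\,d\theta.\tag{3}$$

**Theorem 1.** *Assume A1–A3, let $\mathbf w_n$ follow (2), and fix $b>0$. The following hold as $L\to\infty$.*

*(i) If $\alpha(\eta)>1$ and $b<b_*$, then*

$$\max_{\log L\le n\le L^b}\left|\frac{\|\mathbf w_n-\mathbf h\|^2}{\mathcal D_L}-1\right|\to0\quad\text{in probability}.$$

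*(ii) If $\alpha(\eta)>1$ and $b>b_*$, there is $c>0$ such that, with probability tending to one, $\|\mathbf w_n-\mathbf h\|\ge L^c$ for some $n\in[\log L,L^b]$.*

*(iii) If $\alpha(\eta)<1$, there is $c>0$ such that the fraction of instants $n\in[1,L^b]$ with $\|\mathbf w_n-\mathbf h\|\ge L^c$ tends to one in probability.*

*The same statements hold for $\mathbf w_n^*$.*

For any fixed tolerance $B>0$, let $T$ be the first $n\ge\log L$ with $\|\mathbf w_n-\mathbf h\|>B$. Theorem 1 gives, in probability,

$$\frac{\log T}{\log L}\to\begin{cases}0,&\kappa<1/J(\eta/f_{\min}),\\ b_*,&\kappa>1/J(\eta/f_{\min}).\end{cases}$$

The exponent jumps from zero to one at the threshold. The first term of $b_*$ comes from fades near a minimum of the spectrum. The second comes from fades at the frequencies $0$ and $\pi$, where a narrowband signal has half as many degrees of freedom.

For white input, (3) is the leading term of [1, (49)]. For colored input, $|H(\theta)|^2$ takes the place of $\|\mathbf h\|^2$.

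An explicit design rule follows from Lemma 3 below. Let $C_*=\sup_g\int|\hat g|^4\approx0.687$, the square of the constant in [9]. For white input with $\varrho=S/\eta$ and $b\ge1$, the conclusion of (i) holds if

$$\kappa>C_*(1+1/\varrho)^2\max\{b,\,2b-2\}.$$

The ratio of this sufficient value to the exact one tends to one as $\varrho\to0$.

## IV. THE DATA COVARIANCE MATRIX

Dividing $\tilde y$, $\mathbf h$, and $\mathbf w_n$ by $\gamma^{1/2}$ reduces the theorem to $\gamma=1$, which we assume from now on. We take $L$ sufficiently large. The positive constants $c,C$ may change between occurrences and depend on fixed parameters, but not on $L$ or on time. The last coordinate vector of $\mathbb R^{L+1}$ is $\mathbf e$.

### A. Regularity

For $\mathbf y\in\mathbb R^L$, let $|\mathbf y|_4$ be the norm of $\hat{\mathbf y}(\theta)=\sum_ly_le^{il\theta}$ in $L^4(d\theta/2\pi)$. For a vector in $\mathbb R^{L+1}$, add the modulus of its last entry to this norm of its first $L$ entries. Note that $\|\mathbf y\|\le|\mathbf y|_4$. Define

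$$\boldsymbol\Delta_n=\boldsymbol\Psi_n-\bar{\boldsymbol\Psi},\qquad \mathbf r_n=\mathbf z_n-\boldsymbol\Phi_n\mathbf h+\eta\mathbf h,\qquad \mathbf d_n=\mathbf R^{-1}\mathbf r_n.$$

**Lemma 1.** *Fix $A,\epsilon>0$. At any given $n$, with probability $1-O(L^{-A})$:*

*(a) $\|\boldsymbol\Psi_n\|\le C$, $\|\mathbf a_n\|^2\le CL$, and $|\mathbf a_n|_4\le\sqrt L\log L$.*

*(b) For all $\mathbf y$, $|\boldsymbol\Psi_n\mathbf y|_4\le C|\mathbf y|_4$ and $\|(\boldsymbol\Psi_n-\bar{\boldsymbol\Psi})\mathbf y\|\le\epsilon\|\mathbf y\|+L^{-c}|\mathbf y|_4$.*

*(c) $\|\boldsymbol\Delta_n\mathbf p\|\le C\sqrt\beta$ and $|\mathbf p^T\boldsymbol\Delta_n\mathbf p|\le L^{-1/3}$.*

*(d) $|\mathbf d_n|_4\le\log^2L$ and $\big|\|\mathbf d_n\|^2-\mathcal D_L\big|\le\epsilon\beta$.*

*Proof.* Represent all signals as filtered standard Gaussian noise. Call an event *overwhelming* if its failure probability decays faster than every power of $L$. The bounds on $\mathbf a_n$ are overwhelming by the usual Gaussian tail estimates.

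*Representation.* Put $\bar v_n=v_n-\mathbf h^T\mathbf u_n$. Each sequence $\phi\in\{\tilde x,\tilde y,\bar v\}$ has a bounded spectrum. Set $\phi'_k=\sqrt{\omega_k}\,\phi_{n-k}$ for $k\ge0$, and $\phi'_k=0$ otherwise. For $0\le l<L$, let $c_l^\phi$ be $\sum_k\phi'_k\tilde x'_{k+l}$ minus its mean, and let $c_l^0=\tilde x'_l$. With $\mathbf D=\operatorname{diag}\{\lambda^{l/2}\}$,

$$\mathbf z_n-\mathbf{Rh}=\mathbf D^{-1}\mathbf c^{\tilde y},\qquad \mathbf r_n=\mathbf D^{-1}\mathbf c^{\bar v},\qquad \mathbf D\boldsymbol\Phi_n\mathbf D=\mathbf T-\mathbf U^T\mathbf U.\tag{4}$$

Here $T_{lj}=\sum_{k\in\mathbb Z}\tilde x'_{k+l}\tilde x'_{k+j}$, and $U_{kl}=\tilde x'_{l-k}$ for $1\le k<L$. Both matrices are Toeplitz, and $E[\mathbf T]$ has a bounded symbol. Let $P(\theta)$ be the symbol of $\mathbf T-E[\mathbf T]$ of degree less than $L$. Its coefficients are the entries of $\mathbf c^{\tilde x}$.

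*Tails.* Each of $P(\theta)$ and $\hat{\mathbf c}^\phi(\theta)$ is a centered Gaussian quadratic form. Up to bounded filters, its matrix has bandwidth $O(L)$ and entries of modulus at most $\sqrt{\omega_k\omega_{k'}}$. Its operator norm and squared Frobenius norm are therefore $O(\beta)$. Also, $\hat{\mathbf c}^0(\theta)$ is Gaussian with variance $O(\beta)$. Each such variable $Z$ thus satisfies

$$\Pr\{|Z|>t\}\le C\exp(-cK\min\{t,t^2\}).\tag{5}$$

A trigonometric polynomial of degree $L$ is bounded by twice its maximum on a grid of $CL$ points. Since $K\sim\kappa\log L$, all these polynomials are bounded by $C$ with probability $1-O(L^{-A})$.

Fourier partial sums are uniformly bounded on $L^4$ by M. Riesz's theorem [16]. Summation by parts gives the same for $\mathbf D^{-1}$. Hence (4) gives $\|\boldsymbol\Phi_n\|\le C$, $|\boldsymbol\Phi_n\mathbf y|_4\le C|\mathbf y|_4$, and $|\mathbf z_n|_4\le C$.

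For deterministic $\mathbf y$, the inequality $\|\mathbf{XY}\|_F\le\|\mathbf X\|\|\mathbf Y\|_F$, with $\mathbf X$ the filter that generates $\phi$, gives

$$\operatorname{Var}\sum_k\omega_k\phi_{n-k}\,\mathbf y^T\mathbf a_{n-k}\le C\|\mathbf y\|^2/N.\tag{6}$$

Gaussian quadratic forms have exponential tails on the scale of their standard deviation. Thus the bounds $|\tau_n-E\tau_n|\le L^{-1/3}$, $|\mathbf p^T\boldsymbol\Delta_n\mathbf p|\le L^{-1/3}$, and $\sup|\hat{\mathbf d}_n|\le\log^2L$ are overwhelming. This proves (a) and the first parts of (b) and (d).

*Concentration.* The Fourier series of each $\phi'$ has bounded variance, and its derivative is overwhelmingly at most $L^3$. A grid argument shows that these series are overwhelmingly bounded by $\log L$. On that event, Parseval's identity shows that $\mathbf c^\phi$ and $\mathbf c^0$ are $CN^{-1/2}\log L$-Lipschitz functions of the driving noise. By Gaussian isoperimetry [17], any $C$-Lipschitz function of these vectors is overwhelmingly within $L^{-1/3}$ of its median.

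In particular, $\|\mathbf c^\phi\|\le C\sqrt\beta$, which completes (c). Next, fix $\epsilon'>0$. By (5) and concentration, $(|P|-\epsilon')_+$ and $(|\hat{\mathbf c}^0|-\epsilon')_+$ have $L^2$ norms at most $L^{-c}$. They are bounded, so their $L^4$ norms are also at most $L^{-c}$. For $\mathbf y\in\mathbb R^L$, (4) and Hölder's inequality give

$$\|(\boldsymbol\Phi_n-E\boldsymbol\Phi_n)\mathbf y\|\le\|P\hat{\mathbf y}\|_{L^2}+C\|\hat{\mathbf c}^0\hat{\mathbf y}\|_{L^2}+C\beta\|\mathbf y\|\le C\epsilon'\|\mathbf y\|+L^{-c}|\mathbf y|_4.$$

We used $\|\mathbf D-\mathbf I\|+\|E[\mathbf U^T\mathbf U]\|=O(\beta)$. The last row and column of $\boldsymbol\Delta_n$ have norm $O(\sqrt\beta)$, so (b) follows.

*Second moment.* Concentration also applies to $\|\mathbf d_n\|$, whose fourth moment is bounded. It remains to show $E\|\mathbf d_n\|^2=\mathcal D_L+o(\beta)$. Write $\Gamma_\phi$ for the autocovariance of $\phi$, and extend $\mathbf h$ by zeros. Isserlis' theorem gives

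$$E[r_{n,l}r_{n,j}]=\frac{1-\lambda}{1+\lambda}\sum_{|k|<L}\lambda^{|k|}\big[\Gamma_{\bar v}(k)\Gamma_{\tilde x}(l-j-k)+\eta^2h_{l-k}h_{j+k}\big].$$

By A2, replacing $\lambda^{|k|}$ by one changes the matrix of sums by $O(\beta\sqrt L)$ in Frobenius norm. What remains is the Toeplitz matrix with symbol $f\cdot(\xi+\eta|H|^2)$ plus the Hankel matrix $\eta^2[(h*h)_{l+j}]$. Both have bounded norm.

Up to $o(\sqrt L)$ in Frobenius norm, $\mathbf R^{-2}$ is Toeplitz with symbol $S^{-2}$ [18]. This symbol has summable coefficients, and each diagonal of the Hankel matrix sums to $O(\sqrt L)$. The Hankel part is therefore negligible in $\operatorname{tr}\{\mathbf R^{-2}E[\mathbf r_n\mathbf r_n^T]\}$, and the Toeplitz part gives (3). ∎

The next lemma shows that spurious eigenvectors are almost orthogonal to every vector with a fairly flat spectrum, even one that depends on the data.

**Lemma 2.** *Fix $0<\delta<\eta$. Let $\mathbf M\succeq0$ satisfy Lemma 1(b) in place of $\boldsymbol\Psi_n$, with $\epsilon\le\delta/2$. Its spectral projector $\boldsymbol\Pi$ for $[0,\eta-\delta]$ satisfies $\|\boldsymbol\Pi\mathbf y\|\le L^{-c}|\mathbf y|_4$ for all $\mathbf y$.*

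*Proof.* Take a constant $C_0\ge\|\bar{\boldsymbol\Psi}\|$ and put $\mathbf X=(C_0\mathbf I-\mathbf M)/(C_0-\eta+\delta)$. For a constant $t<1$,

$$\|\mathbf{Xy}\|\le t\|\mathbf y\|+CL^{-c}|\mathbf y|_4,\qquad|\mathbf{Xy}|_4\le C|\mathbf y|_4.$$

Since $\mathbf X\succeq\mathbf I$ on the range of $\boldsymbol\Pi$,

$$\|\boldsymbol\Pi\mathbf y\|\le\|\mathbf X^k\mathbf y\|\le(t^k+kC^kL^{-c})|\mathbf y|_4.$$

Choose $k$ to be a sufficiently small multiple of $\log L$. ∎

### B. Narrowband Fades

**Lemma 3.** *The functions $J$ and $J_{\mathbb R}$ are continuous on $(0,1)$ and tend to infinity as $a\to0$. They are at least $(1-a)^2/C_*$ and are asymptotic to this bound as $a\to1$. The infima may be restricted to $g\in C_c^\infty(0,1)$.*

*Proof.* Put $W=|\hat g|^2$, so that $W\le1$ and $\int W=1$. The function $\Lambda_g$ is strictly concave, and its derivative decreases from one to zero. Hence $I_g(a)$ has a unique maximizer $t=-I_g'(a)$. As $\Lambda_g$ depends continuously on $g$, locally uniformly in $t$, so does $I_g(a)$. This proves the last claim.

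Concavity of $G$ gives $\Lambda_g\ge G$, so $J(a)\ge G(1/a)-1\to\infty$. The inequality $G(t)\ge t-t^2/4$ gives the quadratic lower bound. Its sharpness follows from $\Lambda_g''(0)=-\frac12\int W^2$, because replacing $g$ by $|g|$ does not decrease $\int W^2=\|g*g\|^2$.

For continuity, let $G_1(t)=G(t)-tG'(t)$, which increases from zero to infinity. At the maximizer,

$$I_g(a)=\int G_1(tW),\qquad 1-a=\int W\,[1-G'(tW)].$$

Define $t_0$ by $G'(t_0)=(1+a)/2$. The set $\{tW\ge t_0\}$ has $W$-mass at least $(1-a)/2$. Splitting this set at $W=t^{-1/2}$ gives

$$I_g(a)\ge\tfrac12(1-a)\min\{\sqrt t\,G_1(t_0),\,G_1(\sqrt t)\}.$$

Thus $t$ is bounded whenever $I_g(a)$ is, locally uniformly in $a$. For each $C$, the functions $\min\{I_g,C\}$ are therefore locally Lipschitz uniformly in $g$, and their infima are continuous. ∎

For a finitely supported complex filter $\mathbf w$, put $Q(\mathbf w)=\sum_k\omega_k|(\mathbf w*\tilde x)_{n-k}|^2$. On $\mathbb C^L$, this is the quadratic form of $\boldsymbol\Phi_n$. Let $\mathbf w_{g,\theta}$ have entries $L^{-1/2}g(l/L)e^{il\theta}$ for $0\le l<L$.

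**Lemma 4.** *Let $g$ be Lipschitz with unit norm, let $0<a<1$, and let $\theta=\theta_L\to\theta_*$. Then*

$$-K^{-1}\log\Pr\{Q(\mathbf w_{g,\theta})\le af(\theta_*)\}$$

*tends to $I_g(a)$ if $L\operatorname{dist}(\theta,\pi\mathbb Z)\to\infty$. It tends to $I_g(a)/2$ if $g$ is real and $\theta\in\{0,\pi\}$.*

*Proof.* Write $Q=\|\mathbf B\boldsymbol\varepsilon\|^2$, where $\tilde x$ is standard white noise $\boldsymbol\varepsilon$ filtered by $\sqrt f$. The spectrum of $\mathbf w_{g,\theta}$ concentrates at one frequency. Replacing $f$ by $f(\theta_*)$ therefore changes $\mathbf B$ by $o(1)$ in Frobenius norm. It changes

$$\log Ee^{-tKQ}=-\tfrac12\log\det(\mathbf I+2tK\operatorname{Re}\mathbf B^*\mathbf B)$$

by $o(K)$. After scaling, we may assume $f=1$.

Let $\mathbf C=\mathbf{BB}^*$ and $\tilde{\mathbf C}=\mathbf{BB}^T$. Their entries vanish for $|k-k'|\ge L$. Otherwise, up to a phase that cancels in traces,

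$$KC_{kk'}=L^{-1}\lambda^{(k+k')/2}\big[\Gamma_g((k-k')/L)+O(1/L)\big],$$

where $\Gamma_g$ is the autocorrelation of $g$. Hence $\|K\mathbf C\|\le C$, and Riemann sums give

$$K^{-1}\operatorname{tr}\{(K\mathbf C)^j\}\to\int_0^\infty e^{-js}ds\int|\hat g|^{2j}\qquad(j\ge1).$$

The Laplace transform equals

$$\det\left(\mathbf I+tK\begin{bmatrix}\mathbf C&\tilde{\mathbf C}\\ \tilde{\mathbf C}^*&\bar{\mathbf C}\end{bmatrix}\right)^{-1/2}.$$

In the first case, summation by parts gives $K\tilde C_{kk'}=o(L^{-1}\lambda^{(k+k')/2})$ uniformly, so $\tilde{\mathbf C}$ does not affect the normalized traces. In the second case, $\tilde{\mathbf C}=\mathbf C$.

Approximating $\log(1+tx)/x$ uniformly by polynomials shows that $-K^{-1}\log Ee^{-tKQ}$ tends to $\Lambda_g(t)$ and $\Lambda_g(2t)/2$, respectively. Both limits are differentiable for $t>0$, with derivatives covering $(0,1)$. Chernoff's bound and exponential tilting, as in the Gärtner–Ellis theorem [19], give the result. ∎

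### C. The Smallest Eigenvalue

**Lemma 5.** *Fix $0<s<f_{\min}$.*

*(a) $\Pr\{\mu_n\le s\}\le L^{1-\alpha(s)+o(1)}+L^{-\alpha_0(s)+o(1)}$.*

*(b) If $\alpha(s)<1$, then $\Pr\{\mu_n\le s\}\to1$.*

*(c) If $b>1$ and $b>\min\{\alpha(s),1+\alpha_0(s)\}$, then with probability tending to one, $\mu_n\le s$ for some $n\in[2L,L^b/2]$.*

*Proof of (a).* Fix a small $\epsilon>0$, and put $M=\lceil\epsilon L\rceil$ and $L'=L+M$. Let $\chi$ have unit norm, be proportional to $\sin(\pi l/M)$ on $0\le l\le M$, and vanish elsewhere. Its first difference satisfies $\|\nabla\chi\|\le\pi/M$. For $0\le j<M$, put $\theta_j=2\pi j/M$ and $\chi_j(l)=M^{-1/2}\chi(l)e^{il\theta_j}$. For any sequence $y$, Parseval's identity gives

$$\sum_j|(\chi_j*y)_k|^2=\sum_l\chi(l)^2|y_{k-l}|^2,$$

and the same identity holds with $\nabla\chi$ in place of $\chi$.

Suppose that $\|\mathbf w\|=1$ and $Q(\mathbf w)\le s$. Put $\mathbf w^{(j)}=\chi_j*\mathbf w$ and $g_j(l)=e^{-il\theta_j}w_l^{(j)}$. Then

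$$\sum_j\|\mathbf w^{(j)}\|^2=1,\qquad\sum_jQ(\mathbf w^{(j)})\le\lambda^{-M}s,\qquad\sum_j\|\nabla g_j\|^2\le(\pi/M)^2.$$

Since $\lambda^{-M}\to1$, some nonzero piece satisfies

$$Q(\mathbf w^{(j)})+\epsilon(M/\pi)^2\|\nabla g_j\|^2\le(s+2\epsilon)\|\mathbf w^{(j)}\|^2.\tag{7}$$

After normalization and linear interpolation, its envelope lies in a fixed bounded subset of the Sobolev space $H^1[0,1]$. That subset is precompact in the uniform norm. By Lemma 1 for length $L'$, we have $Q\le C\|\cdot\|^2$ except with probability $O(L^{-A})$. Hence $Q(\mathbf w_{g,\theta_j})\le s+3\epsilon$, with filters of length $L'$, for some $g$ in a fixed finite family of unit-norm Lipschitz functions.

By Lemma 4 and a subsequence argument, there is a constant $D$ such that each of these events with $\operatorname{dist}(\theta_j,\pi\mathbb Z)\ge D/L$ has probability at most

$$\exp\{-(N/L')[J((s+3\epsilon)/f_{\min})-\epsilon]\}.$$

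There are $O(L)$ such events.

If $\theta_j$ is within $D/L$ of $\pi\mathbb Z$, absorb the offset into the envelope. Then (7) holds with a smaller penalty coefficient and with $s+3\epsilon$ on the right. Both sides are additive over real and imaginary parts, so one nonzero real envelope satisfies the same inequality. A second finite family and Lemma 4 bound the probability of this case by

$$C\exp\{-(N/L')[\tfrac12J_{\mathbb R}((s+4\epsilon)/f_0)-\epsilon]\}.$$

Take $A$ large, let $\epsilon\to0$, and use Lemma 3.

*Proof of (b) and (c).* Choose $s'<s$ close to $s$ and a nearly optimal $g\in C_c^\infty(0,1)$. Choose a closed interval in $(0,\pi)$ on which $f\le f_{\min}+\epsilon$, and take frequencies in it spaced by $L^{-1+\epsilon}$. For (c), also take all times in $[2L,L^b/2]$ that are multiples of $\lceil N\log^3L\rceil$.

Truncate each $Q(\mathbf w_{g,\theta})$ at $k=N\log^2L$. The sum of the discarded parts has expectation $o(1)$. Each truncated form is the squared norm of a Gaussian block. Covariances between different blocks, including their real and imaginary parts, decay faster than every power of $L$. This follows from the smoothness of $g$ for different frequencies and of $S$ for different times.

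Let $\boldsymbol\Sigma$ be the joint covariance and $\boldsymbol\Sigma_0$ its block-diagonal part. Their dimension is polynomial in $L$, and

$$\|\boldsymbol\Sigma^{1/2}-\boldsymbol\Sigma_0^{1/2}\|\le\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|^{1/2}.$$

We can therefore couple the blocks to independent copies with total mean-square error $o(1)$.

By Lemma 4, each copy has squared norm at most $s'$ with probability at least $L^{-\alpha(s)-\epsilon'}$, where $\epsilon'$ can be made arbitrarily small. There are $L^{1-\epsilon+o(1)}$ copies in (b) and $L^{b-\epsilon+o(1)}$ in (c). This proves (b), and proves (c) when $b>\alpha(s)$.

If $b>1+\alpha_0(s)$, use a real $g$ and the single frequency in $\{0,\pi\}$ at which $f=f_0$. There are then $L^{b-1+o(1)}$ copies, each with success probability at least $L^{-\alpha_0(s)-\epsilon'}$. ∎

We record two consequences. On the event of Lemma 1, Lemma 2 applied to $\mathbf e$ gives

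$$\sigma_n\le\eta-\delta\quad\Longrightarrow\quad|\mathbf e^T\mathbf q_n^*|\le L^{-c}\ \text{ and }\ \mu_n\le\sigma_n+L^{-c}.\tag{8}$$

The second conclusion follows by deleting the last entry of $\mathbf q_n^*$. Lemma 5(a) with a small $s$ then shows that, for every $A$, there is $c>0$ with

$$\Pr\{\sigma_n<c\}=O(L^{-A}).\tag{9}$$

## V. PERFORMANCE ANALYSIS

### A. Steady-State Deviation

We prove Theorem 1(i). By continuity, choose $\delta>0$ such that $s=\eta+2\delta<f_{\min}$ and

$$\max\{b,1\}<\min\{\alpha(s),1+\alpha_0(s)\}.$$

Apply Lemma 5(a) at the multiples of $L$, and use (1) between them. With probability tending to one, $\mu_n\ge\eta+\delta$ for all $0\le n\le L^b$. Taking $A>b$, we may also assume that Lemma 1 holds at all these times.

By interlacing, the second eigenvalue of $\boldsymbol\Psi_n$ is at least $\eta+\delta$. Lemma 1(c) and the residual bounds for symmetric matrices [20] show that $\sigma_n=\eta+O(\beta)$, and that $\mathbf q_n^*$ makes an angle $O(\sqrt\beta)$ with $\mathbf p$. From $(\boldsymbol\Phi_n-\sigma_n\mathbf I)\mathbf w_n^*=\mathbf z_n$, we obtain

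$$(\boldsymbol\Phi_n-\sigma_n\mathbf I)(\mathbf w_n^*-\mathbf h-\mathbf d_n)=(\sigma_n-\eta)(\mathbf h+\mathbf d_n)-(\boldsymbol\Phi_n-E\boldsymbol\Phi_n)\mathbf d_n.$$

By Lemma 1(b) and (d),

$$\|\mathbf w_n^*-\mathbf h-\mathbf d_n\|\le(2\epsilon/\delta)\|\mathbf d_n\|+O(\beta).$$

Since $\epsilon$ is arbitrary and $\mathcal D_L$ is of order $\beta$, this proves (i) for $\mathbf w_n^*$.

Lemma 1(a) gives $\|\boldsymbol\Psi_n-\boldsymbol\Psi_{n-1}\|\le C\beta$, so successive minor eigenvectors differ by an angle $O(\beta)$. The angle $\varphi_n$ between the lines spanned by $\mathbf q_n$ and $\mathbf q_n^*$ thus satisfies

$$\tan\varphi_n\le\frac{\eta+o(1)}{\eta+\delta}\tan(\varphi_{n-1}+C\beta).$$

The initial angle is $\arctan\|\mathbf h\|+o(1)$, which is bounded away from $\pi/2$. Hence $\varphi_n=O(\beta)$ and $\|\mathbf w_n-\mathbf w_n^*\|=O(\beta)$ for $n\ge\log L$. This proves (i). ∎

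### B. Escape Mechanism

We need a version of the two-constants theorem [21].

**Lemma 6.** *Let $\mathbf F$ be vector-valued and analytic on a fixed strip $|\operatorname{Im}\vartheta|<y_0$, with $\|\mathbf F\|\le1$. Suppose that $\|\mathbf F\|\le e^{-t}$, $t>0$, on a compact set $\mathcal E\subset[-1,1]$ of measure at least $L^{-A}$. Then $\|\mathbf F\|\le e^{-ct/\log L}$ on $[-\pi/2,\pi/2]$.*

*Proof.* Let $V$ be the Green function of the strip, averaged over poles in $\mathcal E$. It is continuous, is harmonic off $\mathcal E$, and vanishes at the boundary. The singularity of the Green function is logarithmic, so $\sup V\le C\log L$. Also, $V\ge c$ on $[-\pi/2,\pi/2]$. The maximum principle on the complement of $\mathcal E$ gives $\log\|\mathbf F\|+tV/\sup V\le0$. ∎

Fix $0<\delta<\eta/5$ and put $m=\lceil\log^4L\rceil$. Call an instant $j\ge1$ *unstable* if

$$\mu_j\le\eta-4\delta\quad\text{and}\quad\mu_{j+m}\le e^{1/m}\mu_j.\tag{10}$$

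**Lemma 7.** *For every $A$, there is $c>0$ such that the following holds for each $j\ge1$ with probability $1-O(L^{-A})$. If $j$ is unstable and $\|\mathbf w_j\|\le L$, then $\|\mathbf w_i\|\ge L^c$ for all $j+2m\le i\le j+m^2$.*

*Proof.* We may assume that (9) and Lemma 1, with $\epsilon=\delta/4$, hold at all times from $j-1$ to $j+m^2$. Suppose that $j$ is unstable and $\|\mathbf w_j\|\le L$.

For $\mathbf M\succ0$ and a unit vector $\mathbf y$ with $\rho=\mathbf y^T\mathbf{My}$, we use the standard inequalities

$$\|\mathbf{My}\|\ge\rho,\qquad\|\mathbf M^{-1}\mathbf y\|\ge1/\rho,\qquad\frac{\mathbf y^T\mathbf M^{-1}\mathbf y}{\|\mathbf M^{-1}\mathbf y\|^2}\le\rho.\tag{11}$$

The last one says that inverse iteration does not increase the Rayleigh quotient. Put $\rho_i=\mathbf q_i^T\boldsymbol\Psi_i\mathbf q_i$.

*Step 1: A small Rayleigh quotient traps the iterate.* Suppose that $\rho_{i_0}\le\eta-3\delta$ for some $j<i_0\le j+m$. Let $\boldsymbol\Pi$ be the spectral projector of $\boldsymbol\Psi_j$ for $[0,\eta-\delta]$, and put $\psi_i=\|(\mathbf I-\boldsymbol\Pi)\mathbf q_i\|$.

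Lemma 2 gives $\|\boldsymbol\Pi\mathbf a_i\|\le L^{1/2-c}$. For $j<i\le j+m^2$, the matrix $\boldsymbol\Psi_i$ is therefore within $L^{-c}$ of a matrix that commutes with $\boldsymbol\Pi$ and dominates $\boldsymbol\Psi_j$. With $\rho_i'=\mathbf q_i^T\boldsymbol\Psi_{i+1}\mathbf q_i$, (11) gives

$$\rho_{i+1}\le\rho_i'\le\rho_i+C\beta\psi_i^2+L^{-c},\qquad\psi_{i+1}\le\frac{\rho_i'}{\eta-\delta}\,\psi_i+L^{-c}.$$

While $\rho_i'\le\eta-2\delta$, the sequence $\psi_i$ decays geometrically to $O(L^{-c})$. The total increase of $\rho_i$ is then at most $C\beta+Cm^2L^{-c}=o(1)$. By induction, this bound on $\rho_i'$ persists until time $j+m^2$. For $i\ge j+2m$,

$$|\mathbf e^T\mathbf q_i|\le\psi_i+\|\boldsymbol\Pi\mathbf e\|\le CL^{-c},$$

which is the conclusion of the lemma.

Otherwise, $\rho_i>\eta-3\delta$ for all $j<i\le j+m$, and (11) gives

$$\|\boldsymbol\Psi_{j+m}^{-1}\cdots\boldsymbol\Psi_{j+1}^{-1}\mathbf q_j\|\le(\eta-3\delta)^{-m}.\tag{12}$$

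We show that this case has probability $O(L^{-A})$.

*Step 2: Continuation in one output sample.* For $j<i\le j+m$, let $\boldsymbol\Psi_i^\circ$ be $\boldsymbol\Psi_i$ with the term of sample $j+1$ removed. Let $\boldsymbol\Phi_i^\circ$ be its leading $L\times L$ block, and put $\mathbf A_i=(\boldsymbol\Psi_i^\circ)^{-1}$. Then $\boldsymbol\Psi_i^\circ\succeq\lambda^m\boldsymbol\Psi_j$. The removed term has operator norm $O(\beta)$ for $\|\cdot\|$ and $O(1)$ for $|\cdot|_4$, so Lemma 2 applies to $\boldsymbol\Psi_i^\circ$.

Replace $\tilde y_{j+1}$ by $\sqrt N\tan\vartheta$. By the Sherman–Morrison formula, $\boldsymbol\Psi_i^{-1}$ becomes

$$\mathbf M_i(\vartheta)=\mathbf A_i-\frac{\mathbf A_i\mathbf k\mathbf k^T\mathbf A_i}{\lambda^{j+1-i}\cos^2\vartheta+\mathbf k^T\mathbf A_i\mathbf k},\qquad\mathbf k=\begin{bmatrix}N^{-1/2}\tilde{\mathbf x}_{j+1}\cos\vartheta\\ \sin\vartheta\end{bmatrix}.\tag{13}$$

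The denominator is at least $c$ for real $\vartheta$, and its derivative is bounded near the real axis. Hence $\mathbf M_i$ is analytic and bounded on a strip of fixed width.

Let $\boldsymbol\Pi_i$ be the projector of Lemma 2 for $\boldsymbol\Psi_i^\circ$. On the strip, $\|\boldsymbol\Pi_i\mathbf k\|\le L^{-c}$. Up to $O(L^{-c})$, the matrix $\mathbf M_i$ is thus a direct sum of two blocks.

The first block is $\mathbf A_i\boldsymbol\Pi_i$, of norm at most $\lambda^{-m}/\sigma_j$. The second is (13) with $\mathbf A_i$ replaced by $\mathbf A_i(\mathbf I-\boldsymbol\Pi_i)$ everywhere except in the denominator. For real $\vartheta$, it lies between $0$ and $(\eta-\delta)^{-1}\mathbf I$. Its derivative is bounded, so its norm is at most $(\eta-2\delta)^{-1}$ on a narrower fixed strip.

By (8)–(10), we have $\|\mathbf M_i\|\le(1+L^{-c})/\mu_j$ on that strip. Therefore

$$\mathbf F(\vartheta)=\mathbf M_{j+m}(\vartheta)\cdots\mathbf M_{j+1}(\vartheta)\mathbf q_j$$

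satisfies $\|\mathbf F\|\le2\mu_j^{-m}$ there.

Let $\mathcal E=\{\vartheta\in[-1,1]:\|\mathbf F(\vartheta)\|\le(\eta-3\delta)^{-m}\}$. This set does not depend on $v_{j+1}$. By (12), it contains the actual value $\arctan(\tilde y_{j+1}/\sqrt N)$. Given all variables except $v_{j+1}$, that value has density at most $C\sqrt N$ on $[-1,1]$. Except on an event of probability $O(L^{-A})$, the set $\mathcal E$ thus has measure at least $L^{-A-1}$. Since $\mu_j\le\eta-4\delta$, Lemma 6 gives

$$\|\mathbf F(\pi/2)\|\le2\mu_j^{-m}e^{-cm/\log L}.\tag{14}$$

*Step 3: The product at infinity.* By (13), $\mathbf M_i(\pi/2)=(\boldsymbol\Phi_i^\circ)^{-1}\oplus0$. Let $\mathbf b_{j+m}$ be a unit minor eigenvector of $\boldsymbol\Phi_{j+m}^\circ$, and iterate backward by $\mathbf b_{i-1}=(\boldsymbol\Phi_i^\circ)^{-1}\mathbf b_i$.

We have $\boldsymbol\Phi_{i-1}^\circ\preceq\lambda^{-1}\boldsymbol\Phi_i^\circ$. By (11), the Rayleigh quotient of $\mathbf b_i$ for $\boldsymbol\Phi_i^\circ$ never exceeds $\lambda^{-m}\mu_{j+m}$. Hence (10) and (11) give

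$$\|\mathbf b_j\|\ge(\lambda^m/\mu_{j+m})^m\ge c\mu_j^{-m}.$$

The unit vector $\boldsymbol\ell=\mathbf b_j/\|\mathbf b_j\|$ depends only on $\tilde x$. Append a zero entry to $L$-vectors where needed. Since $\mathbf b_{j+m}^T\mathbf F(\pi/2)=\mathbf b_j^T\mathbf q_j$, (14) yields

$$|\boldsymbol\ell^T\mathbf q_j|\le Ce^{-c\log^3L}.\tag{15}$$

*Step 4: Such a small overlap is improbable.* Now replace $\tilde y_j$ by $t=\sqrt N\tan\vartheta$, and put $Z(\vartheta)=\boldsymbol\ell^T\boldsymbol\Psi_j(t)^{-1}\mathbf q_{j-1}$. This function does not depend on $v_j$. As in (13), it is analytic and bounded on a fixed strip.

By (15), the actual value of $\vartheta$ belongs to the set where $|Z|\le\exp(-\log^{5/2}L)$. The density argument of Step 2 and Lemma 6 show that, except with probability $O(L^{-A})$,

$$\sup_{|\vartheta|\le\pi/2}|Z(\vartheta)|\le C\exp(-c\log^{3/2}L).\tag{16}$$

Block inversion gives

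$$\boldsymbol\Psi_j(t)^{-1}=(\boldsymbol\Phi_j^{-1}\oplus0)+\frac{\mathbf s(t)\mathbf s(t)^T}{D(t)},\qquad\mathbf s(t)=\begin{bmatrix}\boldsymbol\Phi_j^{-1}\mathbf z_j(t)\\-1\end{bmatrix}.$$

Here $\mathbf s$ is affine in $t$, and the Schur complement $D$ is a positive polynomial of degree two. Thus $Z$ is a constant plus

$$Y(t)=\frac{(\boldsymbol\ell^T\mathbf s(t))\,(\mathbf s(t)^T\mathbf q_{j-1})}{D(t)}.$$

The function $Y$ vanishes at a real $t$ or at infinity, so $|Y|\le2\sup|Z|$ on the real line.

At the actual value of $t$, we have $\mathbf s^T\mathbf q_{j-1}/D=-\mathbf e^T\boldsymbol\Psi_j^{-1}\mathbf q_{j-1}$. This has modulus at least $c/L$, because $\|\mathbf w_j\|\le L$. Hence (16) implies

$$|\boldsymbol\ell^T\boldsymbol\Phi_j^{-1}\mathbf z_j|\le CL\exp(-c\log^{3/2}L).\tag{17}$$

Given $x$ and $u$, the variable in (17) is Gaussian with variance

$$\xi\sum_k\omega_k^2(\boldsymbol\ell^T\boldsymbol\Phi_j^{-1}\tilde{\mathbf x}_{j-k})^2.$$

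By Lemma 1(a), and Lemma 5(a) with forgetting factor $\lambda^2$, this variance is at least $c/N$ except with probability $O(L^{-A})$. So (17) has probability $O(L^{-A})$. ∎

### C. Bursts

We prove Theorem 1(ii) and (iii). Take $A>b$. With probability tending to one, Lemma 1, Lemma 7, and the bound $\sigma_n\ge c$ hold at all times up to $2L^b$.

By (1), the numbers $\log(\mu_{j+m}/(\lambda^m\mu_j))$ are nonnegative. Their sum over an interval $\mathcal I$ telescopes and is at most $Cm(1+|\mathcal I|/N)$. The second condition in (10) therefore fails at no more than

$$Cm^2(1+|\mathcal I|/N)\tag{18}$$

instants of $\mathcal I$.

For (ii), note that $b>b_*>1$. By continuity and Lemma 5(c), there is $\delta>0$ such that, with probability tending to one, $\mu_n\le\eta-5\delta$ for some $n\in[2L,L^b/2]$. Then (8) gives $\|\mathbf w_n^*\|\ge L^c$. By (1), every $j\in[n-L,n]$ has $\mu_j\le\eta-4\delta$. By (18), one of these instants is unstable. Lemma 7 gives $\|\mathbf w_j\|>L$ or $\|\mathbf w_{j+2m}\|\ge L^c$. Since $\|\mathbf h\|$ is bounded, (ii) follows.

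For (iii), choose $\delta$ with $\alpha(\eta-4\delta)<1$. Lemma 5(b), Markov's inequality, and (18) show that the fraction of unstable instants in $[1,L^b]$ tends to one in probability. By (8), this proves the claim for $\mathbf w_n^*$.

Take the constant $c$ of Lemma 7 to be at most one, and consider the unstable instants $j$ with $\|\mathbf w_j\|<L^c$. No two of them are at a distance between $2m$ and $m^2$. Their number is therefore at most $2m(1+L^b/m^2)=o(L^b)$. This completes the proof of Theorem 1. ∎

### D. Comparison With Truncated TLS

Even below the threshold, $\boldsymbol\Psi_n$ contains an accurate estimate of $\mathbf h$. Fix $s\in(\eta,f_{\min})$ and a time $n$, and let $\boldsymbol\Pi$ be the spectral projector of $\boldsymbol\Psi_n$ for $[0,s]$. Truncated TLS [22] takes its weights from $\boldsymbol\Pi\mathbf e$.

Write $\mathbf e=-\mathbf p/\|\mathbf p\|^2+\mathbf y$ with $\mathbf y\perp\mathbf p$. Then

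$$\|(\mathbf I-\boldsymbol\Pi)\mathbf p\|\le\frac{\|\boldsymbol\Delta_n\mathbf p\|}{s-\eta},\qquad\|\boldsymbol\Pi\mathbf y\|\le\sum_{k\ge0}s^k\|\boldsymbol\Delta_n\bar{\boldsymbol\Psi}^{-k-1}\mathbf y\|.$$

The second bound follows by iterating $\mathbf y=(\boldsymbol\Psi_n-\boldsymbol\Delta_n)\bar{\boldsymbol\Psi}^{-1}\mathbf y$. By (6) and $\|\bar{\boldsymbol\Psi}^{-k}\mathbf y\|\le f_{\min}^{-k}$, both right-hand sides have expectation $O(\sqrt\beta)$. Given such a cutoff $s$, truncated TLS thus has squared error $O(\beta)$ in probability for every $\kappa>0$. The failure in Theorem 1(iii) comes from selecting the minor eigenvector.

## VI. CONCLUSION

For Gaussian shift-structured data and memory of order $L\log L$, we found the sharp stability threshold and the lifetime exponent of the inverse-power RTLS recursion started from steady-state covariances. Above the threshold, its squared error follows (3) uniformly over every horizon with a smaller exponent, and it bursts within every horizon with a larger one. Below the threshold, its error is polynomially large at almost all instants.

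The results are asymptotic in $L$. They do not cover the boundary cases $\alpha(\eta)=1$ and $b=b_*$, non-Gaussian data, recovery after a burst, or the errors of an inexact solver such as dichotomous coordinate descent.
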